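# The Exact Data Complexity of Logic-Based Repairs for Bags and Provenance Polynomials

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fröhlich, Meier, Pardal and Virtema showed that consistent query answering for first-order repair frameworks is $\Theta^p_2$-complete in data complexity, provided that annotations are ignored, there are no soft constraints, and repairs minimise a distance. We lift these three restrictions, measuring inconsistency additively. With the $\ell_1$-distance between annotated answers, the problem is $\Delta^p_2$-complete for bags and $\mathsf P^{\mathsf{NEXP}}$-complete for provenance polynomials. With coordinate-wise minimality, it is complete for $\Pi^p_2$ and $\Pi^{\mathsf{EXP}}_2$, respectively. Existence of a repair is complete for $\mathsf{NP}$ and $\mathsf{NEXP}$, respectively. Moreover, every nontrivial language in each of these classes is polynomial-time equivalent to the corresponding problem of some fixed framework. In particular, over provenance polynomials, existence of a repair can be complete for any prescribed level of the polynomial hierarchy. This answers a question of the same authors.

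## 1 Introduction

A database that violates its integrity constraints can usually be corrected in many ways. *Consistent query answering* (CQA) avoids choosing between them: it returns the answers that hold in all minimal corrections, called *repairs* [1]. When records carry multiplicities or provenance, a correction may also change these annotations, and there may be infinitely many corrections over a single finite domain.

The framework of Fröhlich et al. [6] describes such repairs for databases annotated in a semiring. Hard queries prescribe answers that may not decrease or may not increase, soft constraints tolerate some inconsistency, and soft queries determine minimality. Their main complexity theorem [6, Thm. 18] concerns first-order frameworks that ignore annotations, have no soft constraints, and minimise a distance. For these, CQA is in $\Theta^p_2$, and it is $\Theta^p_2$-hard for a set of tuple-generating dependencies (tgds). They leave bags and other semirings open. They also ask whether existence of a repair can be complete for each level of the polynomial hierarchy.

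**Our contribution.** We determine the data complexity of both problems for first-order frameworks over the bag semiring $\mathbb N$ and the provenance semiring $\mathbb N[X]$ (Table 1). We allow soft constraints with an additive measure, and treat both the $\ell_1$-distance and coordinate-wise minimality. Our upper bounds (Theorem 5) contain that of [6, Thm. 18] as a special case.

Our lower bounds go beyond completeness: fixed frameworks realise *every* nontrivial polynomial-time many-one degree in the respective classes (Theorem 10). They use negation and universal quantifiers in the queries. For the frameworks considered here, the question about the polynomial hierarchy thus has a positive answer over $\mathbb N[X]$, and a negative answer over $\mathbb N$ unless $\mathsf{NP}=\mathsf{coNP}$. The appendix extends the completeness results for existence and for distance-based CQA to five further provenance semirings.

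**Related work.** For ordinary databases, Chomicki and Marcinkowski [3] proved $\Pi^p_2$-completeness of CQA for subset repairs. Lopatenko and Bertossi [12] proved $\Theta^p_2$-completeness for cardinality repairs and $\Delta^p_2$-hardness for repairs that change attribute values. Kolaitis et al. [10] study consistent answers over totally ordered semirings. Their constraints are keys, and their repairs keep the annotations of surviving records. Barlag et al. [2] characterise nondeterministic polynomial time for machines computing over a semiring, whereas we work in the Turing model. Solving equations over one of the semirings in our appendix is the unification problem for distributive lattices [16]. We know of no earlier classification of the annotation aware problems of [6].

Our lower bounds borrow several ideas: the encoding of exponential time by dependency quantified Boolean formulae [15], Krentel's lexicographic treatment of oracle answers [11], Fagin's theorem [5], and the use of separate tokens for complementary literals [7].

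## 2 Preliminaries

Let $X$ be a countably infinite set of *tokens*. The semiring $\mathbb N[X]$ of polynomials [9] is ordered coefficient-wise and contains $\mathbb N$. We write $p[\mu]$ for the coefficient of a monomial $\mu$ in $p$. The *norm* of an integer polynomial is $\|p\|=\sum_\mu |p[\mu]|$.

Polynomials are given as lists of terms with binary coefficients. Exponents may be unary or binary, and our results hold either way. Outside the appendix, $K\in\{\mathbb N,\mathbb N[X]\}$.

### 2.1 Annotated databases and queries

A *$K$-database* $\mathfrak D$ over a finite relational schema assigns an annotation from $K$ to each ground atom. Nullary relations are allowed. Only finitely many atoms have a non-zero annotation. These are the *facts*, and they form the *support* of $\mathfrak D$. The active domain is written $\mathrm{Adom}(\mathfrak D)$.

The value $[\![\varphi]\!]_{\mathfrak D}$ of a first-order formula is computed on its negation normal form [6, 7]:

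- An atom evaluates to its annotation.
- Negated atoms, equalities and inequalities evaluate to their truth value, $0$ or $1$.
- $\lor$ and $\exists$ are sums, and $\land$ and $\forall$ are products. Quantifiers range over $\mathrm{Adom}(\mathfrak D)$.

The value is non-zero exactly if the support satisfies $\varphi$, and we then write $\mathfrak D\models\varphi$. The sentences $\top:=\forall x\,(x=x)$ and $\bot:=\exists x\,(x\neq x)$ have values $1$ and $0$.

### 2.2 Repairs and consistent query answering

**Definition 1 (repair framework).** A *first-order repair framework* $\mathcal R$ consists of

- finite sets $\mathcal C_h,\mathcal C_s$ of sentences, the hard and soft constraints, with $\mathcal C_h$ consistent;
- finite sets $\mathcal Q_h^+,\mathcal Q_h^-,\mathcal Q_s$ of formulae, the hard and soft queries;
- a threshold $\varepsilon\in K$ and a comparison method, $d$ or $\sqsubseteq$.

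The inconsistency measure is $\mathcal M(\mathfrak E)=\sum_{\varphi\in\mathcal C_s}[\![\neg\varphi]\!]_{\mathfrak E}$. Any query or soft constraint may be declared *unaware*. Its value, or its summand in $\mathcal M$, is then replaced by the corresponding truth value.

This covers both measures of [6, Ex. 5]. For a set $\mathcal Q$ of queries, let $\mathcal Q^{\mathfrak D}$ be the set of their instantiations with tuples over $\mathrm{Adom}(\mathfrak D)$. Define
$$d(\mathfrak D,\mathfrak E)=\sum_{\varphi\in\mathcal Q_s^{\mathfrak D}}\big\|[\![\varphi]\!]_{\mathfrak D}-[\![\varphi]\!]_{\mathfrak E}\big\|.$$
Over $\mathbb N$, this is the distance of [6, Ex. 8]. For unaware queries, it is the distance of [6, Thm. 18].

Write $\mathfrak E'\sqsubseteq\mathfrak E$ if, for every $\varphi\in\mathcal Q_s^{\mathfrak D}$, each coefficient of $[\![\varphi]\!]_{\mathfrak E'}$ lies weakly between the corresponding coefficients of $[\![\varphi]\!]_{\mathfrak D}$ and $[\![\varphi]\!]_{\mathfrak E}$. The order displayed in [6] mentions only increases. We use this two-sided version, which also covers the deletions in [6, Ex. 8].

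**Definition 2 ($\mathcal R$-repair).** A $K$-database $\mathfrak E$ is a *candidate* for $\mathfrak D$ if

1. $\mathrm{Adom}(\mathfrak E)\subseteq\mathrm{Adom}(\mathfrak D)$ and $\mathfrak E\models\mathcal C_h$;
2. $[\![\varphi]\!]_{\mathfrak D}\le[\![\varphi]\!]_{\mathfrak E}$ for all $\varphi\in(\mathcal Q_h^+)^{\mathfrak D}$;
3. $[\![\varphi]\!]_{\mathfrak D}\ge[\![\varphi]\!]_{\mathfrak E}$ for all $\varphi\in(\mathcal Q_h^-)^{\mathfrak D}$;
4. $\mathcal M(\mathfrak E)\le\varepsilon$.

A *repair* is a candidate that minimises $d(\mathfrak D,\cdot)$, or is $\sqsubseteq$-minimal among candidates, according to the method.

If $\mathfrak E'\sqsubseteq\mathfrak E$, then $d(\mathfrak D,\mathfrak E')\le d(\mathfrak D,\mathfrak E)$, with equality exactly if all soft queries agree on the two databases. Thus $\mathfrak E$ is $\sqsubseteq$-minimal if and only if no candidate $\mathfrak E'\sqsubseteq\mathfrak E$ has smaller distance. Under either method, a repair therefore exists whenever a candidate exists. Also, if some candidate has distance $0$, then all repairs do.

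For fixed $\mathcal R$ and a fixed first-order query $q$, we study two problems.

| Problem | Instance | Question |
|---|---|---|
| $\exists\mathcal R$-repair | $\mathfrak D$ | Is there a repair of $\mathfrak D$? |
| $\mathcal R$-CQA$(q)$ | $\mathfrak D$ and a tuple $\vec t$ | Do all repairs of $\mathfrak D$ satisfy $q(\vec t)$? |

The class $\Delta^p_2$ is $\mathsf P^{\mathsf{NP}}$, and $\Theta^p_2$ allows only logarithmically many oracle calls. The class $\Pi_2^{\mathsf{EXP}}$ consists of the languages $\{w\mid\forall f\,\exists g\;R(w,f,g)\}$, where $f,g\in\{0,1\}^{2^{k(|w|)}}$ for a polynomial $k$, and $R$ is decidable in time $2^{\mathrm{poly}(|w|)}$. Reductions are polynomial-time many-one. A language is *nontrivial* if neither it nor its complement is empty.

## 3 Annotation aware case

| Semiring | $\exists\mathcal R$-repair | CQA with $d$ | CQA with $\sqsubseteq$ |
|---|---|---|---|
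| $\mathbb N$ | $\mathsf{NP}$ | $\Delta^p_2$ | $\Pi^p_2$ |
| $\mathbb N[X]$ | $\mathsf{NEXP}$ | $\mathsf P^{\mathsf{NEXP}}$ | $\Pi_2^{\mathsf{EXP}}$ |

*Table 1: Data complexity for first-order frameworks. Membership is Theorem 5. Hardness, and the realisation of all nontrivial degrees, is Theorem 10.*

### 3.1 Complexity of simple repair notions

We first observe that one tgd suffices for the hardness in [6, Thm. 18]. A tgd is *LAV* if its body is one atom. It is *GAV* if its head is one atom without existential variables. For these classes, [6, Table 2] gives $\mathsf{coNP}$-hardness. The following is a direct adaptation of [12].

**Proposition 3.** *Over $\mathbb N$ with method $d$, CQA is $\Theta^p_2$-hard for some framework with a single LAV tgd, no soft constraints, unaware atomic hard and soft queries, and an atomic query $q$. The same holds with a single GAV tgd.*

*Proof.* It is $\Theta^p_2$-hard to decide whether a vertex $v$ lies in all maximum independent sets of a graph, and also whether it lies in none [12, Lemmas 3 and 6].

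For LAV, store the vertices, the edges and their incidences in relations $\mathit{Vert}$, $\mathit{Edge}$ and $\mathit{Inc}$, each fixed by hard queries. Let $C$ be initially empty, let $C(y)$ be the soft query, and impose
$$\forall e\,\big(\mathit{Edge}(e)\to\exists y\,(\mathit{Inc}(e,y)\land C(y))\big).$$
The supports of $C$ in repairs are the minimum vertex covers. Hence $C(v)$ holds in all repairs exactly if $v$ lies in no maximum independent set.

For GAV, let $I$ contain all vertices and let $J$ be empty. Hard queries fix $J$ and the edge relation $E$, and forbid insertions into $I$. Let $I(x)$ be the soft query and impose $\forall xy\,(E(x,y)\land I(x)\land I(y)\to J(x))$. The supports of $I$ in repairs are the maximum independent sets. ∎

### 3.2 Existence of a repair and small annotations

Fix $\mathcal R$ and an input $\mathfrak D$ of size $n$. The *values* of a database $\mathfrak E$ over $\mathrm{Adom}(\mathfrak D)$ are $\mathcal M(\mathfrak E)$ and the values of the instantiated hard and soft queries. Each is compared with a *reference value*, namely $\varepsilon$ or the value of the same query in $\mathfrak D$.

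By unfolding quantifiers, each value is computed from the annotations by a $\{+,\cdot,0,1\}$-term of size $\mathrm{poly}(n)$ that depends only on the support. If the arguments of a term of size $s$ have norm and degree at most $M\ge2$, its result has norm at most $M^s$ and degree at most $sM$. We can therefore fix $N=2^{\mathrm{poly}(n)}$ exceeding all coefficients and exponents of the reference values.

Let $X_0$ be the set of tokens in $\mathfrak D$ and $\varepsilon$. A monomial is *low* if it uses only tokens from $X_0$ and all its exponents are below $N$. Otherwise it is *high*. Multiples of high monomials are high.

Choose distinct tokens $z_a\notin X_0$, one for each ground atom $a$ over $\mathrm{Adom}(\mathfrak D)$. A database is *small* if the annotation of each $a$ is a sum of low monomials with coefficients at most $N$, possibly plus $z_a$. Over $\mathbb N$, this just means that annotations are at most $N$.

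**Lemma 4.** *For every candidate $\mathfrak E$ there is a small candidate $\mathfrak E^*$ with the same support such that*

1. *$d(\mathfrak D,\mathfrak E^*)\le d(\mathfrak D,\mathfrak E)$;*
2. *if $\mathfrak E$ is $\sqsubseteq$-minimal, then so is $\mathfrak E^*$;*
3. *if the soft query values of $\mathfrak E$ contain no high monomial, then $\mathfrak E^*\sqsubseteq\mathfrak E$.*

*The same holds for any larger $N$ and any larger finite $X_0$.*

*Proof.* We first construct $\mathfrak E_1$. In each annotation, cap the coefficients of low monomials at $N$. If the annotation of $a$ has high monomials, retain just one of them, say $g_a$, with coefficient $1$. The support is unchanged.

Call two polynomials *similar* if their low coefficients agree after capping at $N$. Similarity is compatible with sums and products, because equality after capping is a congruence of $\mathbb N$ and divisors of low monomials are low.

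Let $p$ and $p_1$ be corresponding values of $\mathfrak E$ and $\mathfrak E_1$, with reference value $c$. Then $p_1\le p$, and the two are similar. Consequently, for every monomial $\mu$,
$$p_1[\mu]=p[\mu]\qquad\text{or}\qquad c[\mu]\le p_1[\mu]\le p[\mu].$$
Indeed, for low $\mu$ the coefficients can differ only if both are at least $N$, and for high $\mu$ we have $c[\mu]=0$. Hence $\mathfrak E_1$ is a candidate and $\mathfrak E_1\sqsubseteq\mathfrak E$. In particular, $\mathfrak E_1$ is minimal if $\mathfrak E$ is. Over $\mathbb N$, we are done.

Over $\mathbb N[X]$, obtain $\mathfrak E^*$ from $\mathfrak E_1$ by replacing $g_a$ with $z_a$ in the annotation of $a$. Let $h$ be the endomorphism that sends each such $z_a$ to $g_a$ and fixes all other tokens. Applied to annotations, it gives $h(\mathfrak E^*)=\mathfrak E_1$.

The map $h$ preserves supports and so commutes with evaluation. It fixes low monomials and sends high monomials to high monomials. Thus it preserves low coefficients and norms. For a reference value $c$, the low coefficients and the norm of $p$ determine $\|p-c\|$ and whether $c\le p$ or $p\le c$. It follows that any database $\mathfrak E'$ is a candidate if and only if $h(\mathfrak E')$ is, and that the two have the same distance. In particular, $\mathfrak E^*$ is a candidate and satisfies (1).

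Under the hypothesis of (3), the soft values of $\mathfrak E_1$ have no high monomials. They therefore equal those of $\mathfrak E^*$, which proves (3).

For (2), suppose that a candidate $\mathfrak E'\sqsubseteq\mathfrak E^*$ has smaller distance than $\mathfrak E^*$. On high monomials, $\sqsubseteq$ says that the high part of each soft value of $\mathfrak E'$ is at most that of $\mathfrak E^*$. The map $h$ preserves this inequality and leaves the low parts unchanged. So the candidate $h(\mathfrak E')$ satisfies $h(\mathfrak E')\sqsubseteq\mathfrak E_1$ and has smaller distance than $\mathfrak E_1$. This contradicts the minimality of $\mathfrak E_1$. ∎

**Theorem 5.** *For every first-order framework over $\mathbb N$ or $\mathbb N[X]$ and every first-order query, the problems belong to the classes in Table 1. Over $\mathbb N$ with method $d$, CQA is in $\Theta^p_2$ whenever all soft queries are unaware, whatever the hard queries and soft constraints.*

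*Proof.* Over $\mathbb N$, small databases have polynomial size, and their values are computable in polynomial time. Over $\mathbb N[X]$, there are $N^{|X_0|}=2^{\mathrm{poly}(n)}$ low monomials. The annotations of a small database, and all intermediate results of its evaluation, thus have norm and degree $2^{\mathrm{poly}(n)}$. So evaluation takes exponential time. In both cases the distance has polynomially many bits.

By Lemma 4, existence of a repair is decided by guessing a small candidate.

For method $d$, use an oracle that decides, for $j$ in binary, whether some small candidate has distance at most $j$ and, optionally, falsifies $q(\vec t)$. This oracle is in $\mathsf{NP}$ or $\mathsf{NEXP}$, respectively. If there is no candidate, accept. Otherwise, binary search finds the least distance, and one further call tests for a repair falsifying $q(\vec t)$. This is correct by Lemma 4(1), since truth depends only on the support. If all soft queries are unaware, distances are at most $|\mathcal Q_s^{\mathfrak D}|$, and $O(\log n)$ calls suffice.

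For method $\sqsubseteq$, Lemma 4(2) shows that the answer is negative exactly if some small candidate $\mathfrak E$ falsifies $q(\vec t)$ and no candidate $\mathfrak E'\sqsubseteq\mathfrak E$ has smaller distance. It remains to bound $\mathfrak E'$.

Add the tokens of $\mathfrak E$ to $X_0$, and increase $N$, within $2^{\mathrm{poly}(n)}$, beyond all exponents in the soft values of $\mathfrak E$. Every monomial in a soft value of $\mathfrak E'$ occurs in a soft value of $\mathfrak D$ or $\mathfrak E$, so it is now low. By Lemma 4(3), we may take $\mathfrak E'$ small for the new parameters. The complement of CQA therefore has an $\exists\forall$ description with polynomial resources over $\mathbb N$ and exponential resources over $\mathbb N[X]$. ∎

### 3.3 Hard queries and dependency quantifiers

A hard query compares one formula in two databases. We first show that it can also compare two different formulae.

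A *requirement* is an expression $\varphi(\vec x)\le\psi(\vec x)$ or $\varphi(\vec x)\ge\psi(\vec x)$. **Its left side is evaluated in $\mathfrak D$ and its right side in $\mathfrak E$.** It is met if the inequality holds for all tuples over $\mathrm{Adom}(\mathfrak D)$. An equation stands for two requirements. The conditions $\mathfrak D\models\chi$ and $\mathfrak E\models\chi$ are expressed by $\neg\chi\le\bot$ and $\bot\ge\neg\chi$.

**Lemma 6.** *For every finite list of requirements and a fresh nullary symbol $F$, there are hard queries with the following properties, where $\mathcal C_h=\{F\}$ and $\mathcal C_s=\emptyset$.*

1. *If $F^{\mathfrak D}=0$, the candidates are exactly the databases $\mathfrak E$ over $\mathrm{Adom}(\mathfrak D)$ that have $F^{\mathfrak E}=1$ and meet the requirements.*
2. *If $F^{\mathfrak D}\ne0$, then $\mathfrak D$ is a candidate for itself.*

*Proof.* Put $\neg F\lor F$ into both sets of hard queries. In case (1), together with $\mathcal C_h$, this says $F^{\mathfrak E}=1$. The formula $(\neg F\land\varphi)\lor(F\land\psi)$ then evaluates to $\varphi$ in $\mathfrak D$ and to $\psi$ in $\mathfrak E$. Put it into $\mathcal Q_h^+$ for $\le$, and into $\mathcal Q_h^-$ for $\ge$. Claim (2) is immediate. ∎

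Next we put the classes of Table 1 into a common form. A *verifier* is a nondeterministic machine with inputs $(w,b,f)$. Here $b=\sum_{i<k}2^ib_i$ is a $k$-bit number, for a polynomial $k=k(|w|)\ge1$.

- In the *polynomial case*, used for $\mathbb N$, the string $f$ has $k$ bits and the running time is polynomial.
- In the *exponential case*, used for $\mathbb N[X]$, it has $2^k$ bits and the running time is $2^{\mathrm{poly}(|w|)}$.

Let $A_w$ be the set of pairs $(b,f)$ accepted with $w$.

**Lemma 7.** *A language $L$ has a verifier, polynomial or exponential respectively, with the following properties.*

*(a) If $L$ is in $\mathsf{NP}$ or $\mathsf{NEXP}$: $w\in L$ iff $A_w\ne\emptyset$.*

*(b) If $L$ is in $\Delta^p_2$ or $\mathsf P^{\mathsf{NEXP}}$: $A_w$ is never empty, and $w\in L$ iff the least $b$ occurring in $A_w$ is odd.*

*(c) If $L$ is in $\Pi^p_2$ or $\Pi_2^{\mathsf{EXP}}$: only $b\in\{0,1\}$ occurs, all $(1,f)$ belong to $A_w$, and $w\in L$ iff all $(0,f)$ do.*

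*Proof.* Claims (a) and (c) follow from the definitions. For (b), we use Krentel's argument [11]. Take a clocked oracle machine for $L$ that always makes exactly $k-1$ calls. The verifier simulates it with the answers $b_{k-1},\dots,b_1$, where $0$ means "yes". It verifies every "yes" answer nondeterministically. It also checks that $b_0=1$ exactly if the simulated run accepts.

The true answers give an accepted number. Any other accepted number first differs from it by replacing a true "yes" with "no", and is therefore larger. ∎

A *dependency quantified Boolean formula* (DQBF) consists of a set $V$ of universal variables, existential variables $v$ with dependency sets $S_v\subseteq V$, and a set of clauses. A *solution* gives each existential $v$ a Boolean function of $S_v$, such that all clauses hold under every assignment to $V$. Put $S_u=\{u\}$ for $u\in V$, and $S_{\bar v}=S_v$ for negative literals. We identify an assignment with the set of literals it makes true.

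The next lemma is a version with parameters of the hardness result in [15].

**Lemma 8.** *For each verifier, one can compute from $w$ in polynomial time a DQBF $\Phi_w$, existential variables $v_0,\dots,v_{k-1}$ with empty dependency sets, and a list $O$ of further existential variables, with the following property. We have $(b,f)\in A_w$ iff $\Phi_w$ has a solution in which $v_i=b_i$ for all $i$ and the truth tables of $O$ spell $f$. In the polynomial case $V=\emptyset$, and in the exponential case $|V|\ge k$.*

*Proof.* The polynomial case is Cook's reduction. In the exponential case, describe accepting runs by the usual $2^r\times2^r$ tableaux with legal $2\times3$ windows, where $r=\mathrm{poly}(|w|)$.

Take six blocks $p_1,\dots,p_6$ of universal variables, each addressing a cell. Take six existential blocks $s_1,\dots,s_6$ encoding symbols, where $s_i$ depends only on $p_i$. Add a block $e$ of $k$ universal variables and one existential variable $o$ depending on $e$, and let $O=(o)$. A circuit of polynomial size checks the following conditions.

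- If $p_i=p_j$, then $s_i=s_j$.
- If $p_1,\dots,p_6$ form a window, then $s_1,\dots,s_6$ form a legal window.
- If $p_1$ is the first-row cell holding bit number $e$ of $f$, then $s_1$ encodes $o$.
- If $p_1$ is a first-row cell holding no bit of $f$, then $s_1$ is the initial symbol determined by $w,v_0,\dots,v_{k-1}$.
- If $p_1$ is the designated final cell, then $s_1$ indicates acceptance.

The first condition makes the six blocks describe one tableau. The others say that it is an accepting run on $(w,b,f)$. Convert the circuit into clauses by adding, for each gate, an existential variable depending on all of $V$. ∎

### 3.4 Frameworks for arbitrary languages

Fix a verifier. We construct a framework whose candidates store solutions of $\Phi_w$ in their annotations. To obtain a reduction in both directions, we must also control its behaviour on all unintended inputs.

**The encoding.** Let $\mathfrak A_w$ be a structure, computable in polynomial time, whose elements are the positions of $w$ and the literals and clauses of $\Phi_w$. Variables are identified with positive literals. Its fixed vocabulary $\tau_0$ contains:

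- a reflexive linear order $\preceq$, and unary relations that spell $w$ along this order;
- unary relations for the variables and the clauses;
- unary relations $U$ for the universal literals, $\mathit{Out}$ for the literals over $O$, $B_0=\{v_0\}$, and $B=\{v_1,\dots,v_{k-1}\}$;
- a relation for each of the finitely many index conditions in the sums and products below, for example $\{(\ell,u)\mid u\in V\setminus S_\ell\}$ and $\{(v,u,u')\mid u'\in S_v\setminus\{u\}\}$.

If an index relation $I$ has annotations in $\{0,1\}$, then
$$\exists u\,(I(\vec x,u)\land\varphi)\qquad\text{and}\qquad\forall u\,\big(\neg I(\vec x,u)\lor(I(\vec x,u)\land\varphi)\big)$$
compute the sum and the product of $\varphi$ over the indices. Thus all expressions below are fixed first-order formulae. To restrict a requirement to, say, clauses, we conjoin both sides with the relevant unary relation.

The structures isomorphic to some $\mathfrak A_w$ are recognisable in polynomial time: read off $w$, compute $\mathfrak A_w$, and compare along the orders. By Fagin's theorem [5], every isomorphism-closed $\mathsf{NP}$ class of finite structures is definable in existential second-order logic. Let $\exists\vec Z\,\theta$ define this class, with $\theta$ first-order.

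The schema consists of $\tau_0$, $\vec Z$, unary symbols $T,Y,P,P',H$, and nullary symbols $F,G$. Our first requirements are these.

**(R0)** $\mathfrak D\models\exists x\,(x\preceq x)\land\forall x\,(x\preceq x\land(T(x)\leftrightarrow U(x)))$. All $\tau_0$-annotations of $\mathfrak D$ are at most $1$. The databases $\mathfrak D$ and $\mathfrak E$ agree on $\tau_0\cup\{T\}$. Finally, $\mathfrak E\models\theta$.

We say that $\mathfrak D$ *encodes* $w$ if its $\tau_0$-part, on the universe $\mathrm{Adom}(\mathfrak D)$, is a copy of $\mathfrak A_w$ with all facts annotated $1$, and $T$ has support $U$. Then (R0) can be met exactly if $\mathfrak D$ encodes a word. It also forces $\mathrm{Adom}(\mathfrak E)=\mathrm{Adom}(\mathfrak D)$.

**Storing solutions.** Write $t_\ell=T^{\mathfrak D}(\ell)$ and $y_\ell=Y^{\mathfrak E}(\ell)$. For a set $\alpha$ of universal literals, let $t_\alpha=\prod_{\ell\in\alpha}t_\ell$. For $S\subseteq V$, put
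$$\Omega(S)=\prod_{u\in S}(t_u+t_{\bar u}).$$
This expands to the sum of $t_\alpha$ over all assignments $\alpha$ to $S$. Splitting this sum in two will represent a Boolean function of $S$. For all variables $v$, universal literals $\ell$ and clauses $c$, consider:

**(R1)** $\Omega(S_v)=y_v+y_{\bar v}$.

**(R2)** $t_\ell\le y_\ell$.

**(R3)** $\sum_{u\in S_v}(1+1)\,t_ut_{\bar u}\,\Omega(S_v\setminus\{u\})^2\ \ge\ y_vy_{\bar v}$.

**(R4)** $\Omega(V)\le\sum_{\ell'\in c}y_{\ell'}\,\Omega(V\setminus S_{\ell'})$.

Requirement (R3) is needed only in the appendix.

**Unintended annotations.** The $t_\ell$ need not be distinct tokens. Call an encoding *degenerate* if some $t_\ell$ has norm at least $2$, or if all $t_\ell$ are monomials and one divides the product of the others. This is decidable in polynomial time. In the polynomial case there are no $t_\ell$, so no encoding is degenerate.

We let a candidate switch off (R1)–(R4) if it certifies degeneracy. In each of these requirements, with left side $\varphi$ and right side $\psi$, replace $\psi$ by $(\neg G\land\psi)\lor(G\land\varphi)$. Then add:

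**(R5)** $\top\ge G$. For every universal literal $\ell$,
$$t_\ell\ge P(\ell)+P'(\ell)\qquad\text{and}\qquad\prod_{\ell'\in U\setminus\{\ell\}}t_{\ell'}\ge T(\ell)\cdot H(\ell).$$
Finally, $\mathfrak E\models G\to\exists x\,\big(U(x)\land((P(x)\land P'(x))\lor H(x))\big)$.

On an encoding, (R5) allows $G^{\mathfrak E}=1$ exactly if the encoding is degenerate. In that case (R1)–(R4) hold automatically, since their left sides mention only $\tau_0\cup\{T\}$. If $G^{\mathfrak E}=0$, they keep their original meaning.

**The framework.** Apply Lemma 6 to (R0)–(R5). The soft queries are
$$q:=\exists x\,(F\land B_0(x)\land Y(x))\qquad\text{and}\qquad F\land B(x)\land Y(x)\land\omega(x).$$
In the polynomial case, $\omega(v_i)$ has value $\prod_{j<i}(1+1)$. In the exponential case, it has value $\Omega(V_i)$, where $V_i$ consists of the first $i$ universal variables. For verifiers of type (c) only, we add the soft query $F\land\mathit{Out}(x)\land Y(x)$. All soft values vanish in a database with $F=0$.

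**Lemma 9.** *Let $\mathfrak D$ be a non-degenerate encoding of $w$ with $F^{\mathfrak D}=0$. The families $(y_\ell)$ occurring in candidates are exactly those obtained from solutions of $\Phi_w$ by*
$$y_\ell=\sum\{t_\alpha\mid\alpha\text{ is an assignment to }S_\ell\text{ under which }\ell\text{ is true}\}.\tag{$*$}$$
*For verifiers of types (a) and (b), the distance of such a candidate is the number $b$ given by the solution.*

*Proof.* The $t_\ell$ are monomials, and $\alpha\mapsto t_\alpha$ is injective on sets of universal literals. Indeed, if $t_\alpha=t_\beta$ and $\ell\in\alpha\setminus\beta$, then $t_\ell$ divides the product of the others.

Take a candidate. It has $G=0$. By (R1), $y_v$ and $y_{\bar v}$ partition the monomials of $\Omega(S_v)$. They therefore define a Boolean function of $S_v$ for which $(*)$ holds. By (R2), the function of a universal variable is the variable itself.

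Let $\gamma$ be an assignment to $V$ and let $c$ be a clause. By (R4), $t_\gamma=t_\alpha t_\beta$ for some $\ell\in c$, some $t_\alpha$ occurring in $y_\ell$, and some assignment $\beta$ to $V\setminus S_\ell$. Injectivity gives $\gamma=\alpha\cup\beta$, so $\ell$ is true under $\gamma$. The functions thus form a solution.

Conversely, take a solution and define $y_\ell$ by $(*)$. Copy $\tau_0\cup\{T\}$, choose witnesses $\vec Z$, set $F=1$, and leave $G,P,P',H$ empty. Then (R0), (R1), (R2) and (R5) hold.

The left side of (R3) sums $t_\alpha t_\beta$ over all ordered pairs of assignments to $S_v$, once for each variable on which they differ. The right side sums $t_\alpha t_\beta$ over a set of pairs with $\alpha\neq\beta$. So (R3) holds. On the right of (R4), the coefficient of $t_\gamma$ is the number of literals of $c$ that are true under $\gamma$. This is at least $1$, so (R4) holds.

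Finally, $(*)$ gives $y_{v_i}=b_i$, and $\omega(v_i)$ has norm $2^i$. The distance is therefore $\sum_i2^ib_i$. ∎

**Theorem 10.** *Choose an entry of Table 1 and a nontrivial language $L$ in its class. There are a first-order framework $\mathcal R$ and, for CQA, a first-order sentence, such that the corresponding problem, on all $K$-databases, is polynomial-time many-one equivalent to $L$. The framework has no soft constraints, and its only hard constraint is an atom. For CQA with method $d$, the sentence is a conjunctive query.*

*Proof.* Apply the construction to the verifier from Lemma 7. In case (a), consider existence of a repair. In case (b), consider CQA for $q$ with method $d$. In case (c), consider CQA for $\neg q$ with method $\sqsubseteq$.

First let $\mathfrak D$ be a non-degenerate encoding of $w$ with $F^{\mathfrak D}=0$. We claim that the answer is positive iff $w\in L$. By Lemmas 8 and 9, the candidates give exactly the pairs $(b,f)\in A_w$. This proves the claim in case (a). In case (b), the repairs are the candidates with least $b$, and they satisfy $q$ iff this number is odd.

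In case (c), let candidates $\mathfrak E'$ and $\mathfrak E$ give $(b',f')$ and $(b,f)$. As all soft values vanish in $\mathfrak D$, the relation $\mathfrak E'\sqsubseteq\mathfrak E$ means that every soft value of $\mathfrak E'$ is at most that of $\mathfrak E$. For $v\in O$, both $y_v$ and $y_{\bar v}$ are soft values, and their sum is fixed by (R1). Hence $\mathfrak E'\sqsubseteq\mathfrak E$ iff $f'=f$ and $b'\le b$. So some repair satisfies $q$ exactly if $(0,f)\notin A_w$ for some $f$. This proves the claim.

To reduce $L$ to the problem, map $w$ to the encoding $\mathfrak D_w$ in which the $t_\ell$ are distinct tokens and all relations outside $\tau_0\cup\{T\}$ are empty.

For the converse reduction, determine in polynomial time which of the following cases applies to the input $\mathfrak D$.

1. $F^{\mathfrak D}\ne0$. Then $\mathfrak D$ is a candidate of distance $0$, so a repair exists. Since $q$ is a soft query, all repairs agree with $\mathfrak D$ on $q$.
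2. $F^{\mathfrak D}=0$ and $\mathfrak D$ encodes no word. Then there is no repair.
3. $F^{\mathfrak D}=0$ and $\mathfrak D$ is a degenerate encoding. There is a candidate with $G=1$ and $Y$ empty, and it has distance $0$. So a repair exists, and all repairs falsify $q$.
4. $F^{\mathfrak D}=0$ and $\mathfrak D$ is a non-degenerate encoding of some $w$.

In the first three cases the answer is computable in polynomial time, and we output a fixed member or non-member of $L$ accordingly. In the last case we output $w$. ∎

In particular, each class in Table 1 has a complete problem of the corresponding kind. Hardness needs only the inputs $\mathfrak D_w$, in which each fact is annotated by $1$ or by a token of its own.

**Corollary 11.** *For every $i\ge1$, there are first-order frameworks over $\mathbb N[X]$ for which $\exists\mathcal R$-repair is $\Sigma^p_i$-complete, and others for which it is $\Pi^p_i$-complete. Over $\mathbb N$, it is not $\mathsf{coNP}$-hard for any framework of Definition 1, unless $\mathsf{NP}=\mathsf{coNP}$.*

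*Proof.* The polynomial hierarchy is contained in $\mathsf{NEXP}$, so Theorem 10 applies to the complete languages of its levels. The second claim follows from Theorem 5. ∎

**Remark 12.** For every fixed $c$, polynomial time with $n^c$ calls to an $\mathsf{NP}$ oracle does not contain $\mathsf{NEXP}$ [13]. Thus the $\Theta^p_2$ bound of [6] fails over $\mathbb N[X]$ unconditionally.

## 4 Conclusions and Future work

We have identified, up to polynomial-time equivalence, the nontrivial problems that arise as existence of a repair or as CQA for the frameworks of Definition 1. Multiplicities raise distance-based CQA from $\Theta^p_2$ to $\Delta^p_2$, because distances become exponentially large. Provenance polynomials cause an exponential jump, because a single annotation can store a Boolean function. Additive soft constraints do not increase the complexity in either case.

Several questions remain open:

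- What is the complexity over $\mathbb N[X]$ when all hard and soft queries are conjunctive?
- What happens over the probability semiring $\mathbb R_{\ge0}$? Capping is not compatible with multiplication there, so the proof of Lemma 4 does not apply.
- Do the results for $\sqsubseteq$, and the realisation of all degrees, extend to the semirings of the appendix?

## A Other provenance semirings

We consider five standard quotients of $\mathbb N[X]$ [4, 8]. Below, $x$ ranges over tokens and $p,p'$ over all elements.

| Semiring | Identities | Normal forms |
|---|---|---|
| $\mathbb B[X]$ | $1+1=1$ | finite sets of monomials |
| $\mathrm{Trio}(X)$ | $x^2=x$ | multilinear polynomials |
| $\mathrm{Why}(X)$ | $1+1=1$, $x^2=x$ | finite sets of multilinear monomials |
| $\mathrm{Sorp}(X)$ | $p+pp'=p$ | finite antichains of monomials under divisibility |
| $\mathrm{PosBool}(X)$ | $p+pp'=p$, $x^2=x$ | finite antichains of multilinear monomials |

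Each is partially ordered by letting $p\le p'$ if $p+r=p'$ for some $r$. The quotient maps preserve this order and send only $0$ to $0$. We use the definitions of Section 2, computing $d$ on normal forms. Distances are thus natural numbers, as they are for set-based databases in [6].

**Theorem 13.** *Over each of these five semirings, and for all first-order frameworks with method $d$ and all first-order queries, existence of a repair is in $\mathsf{NEXP}$ and CQA is in $\mathsf P^{\mathsf{NEXP}}$. Each problem is complete for its class for some fixed framework, with a conjunctive query in the case of CQA.*

*Proof.* **Membership.** The algorithm of Theorem 5 applies once we establish two claims.

- A candidate of distance at most $j$ can be replaced by one with the same support, distance at most $j$, and size $2^{\mathrm{poly}(n,\log(j+2))}$.
- If a candidate exists, then one of distance $2^{\mathrm{poly}(n)}$ exists.

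First send all tokens outside $X_0$ to a single token $z\notin X_0$. This endomorphism preserves supports and order, and fixes the reference values. In each normal form, it leaves the part over $X_0$ unchanged and does not increase the norm of the rest. Hence it preserves candidates and does not increase distances.

For Why, PosBool and Trio, only $2^{|X_0|+1}$ monomials are now available. For Trio, we also cap the coefficients as in Lemma 4. Both claims follow for these three semirings.

For $\mathbb B[X]$ and Sorp, $c\le p$ means that every monomial of $c$ is equal to, respectively divisible by, a monomial of $p$. Mark one such monomial of $p$ for each monomial of $c$, in every inequality imposed by a positive hard query. Also mark all monomials of all soft values. At most $j+2^{\mathrm{poly}(n)}$ monomials are marked.

Each marked monomial arises, in the expansion of its term, as a product of polynomially many monomials of annotations. Fix one such product for each. Retain only the factors used, together with at least one monomial in each non-zero annotation. Values can only decrease, and all marked monomials survive. We obtain a candidate with the same support and soft values, whose annotations have exponentially many monomials. If the soft values are left unmarked, the same step gives a candidate all of whose values have $2^{\mathrm{poly}(n)}$ monomials. This proves the second claim.

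For the first claim, it remains to bound the exponents of the retained monomials. Regard them as unknowns in $\mathbb N$. Expanding all values gives exponentially many products, whose exponents are linear forms in the unknowns. For each token, require every comparison between these forms and the exponents of reference monomials, or between two such forms, to keep its present outcome ($<$, $=$ or $>$). This preserves equality and divisibility among all the monomials concerned, and therefore preserves candidacy and distance.

The resulting integer program is solvable and has exponential size. Every solvable integer program has a solution of bit length polynomial in its size [14]. The first claim follows.

**Hardness.** Use exponential verifiers of types (a) and (b), the inputs $\mathfrak D_w$, and the framework of Section 3.4 with the additional requirement $\mathfrak E\models\neg G$. Every solution of $\Phi_w$ gives a candidate: apply the quotient map to the candidate from Lemma 9.

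Conversely, take a candidate. For a set $\alpha$ of universal literals, let $h_\alpha$ be the homomorphism to the Boolean semiring that sends $t_\ell$ to $1$ for $\ell\in\alpha$, and all other tokens to $0$. If $\alpha\subseteq\gamma$, then $h_\alpha\le h_\gamma$ pointwise. Give each variable $v$ the function $\alpha\mapsto h_\alpha(y_v)$ on assignments to $S_v$.

Let $\gamma$ be an assignment to $V$, with restriction $\alpha$ to $S_v$. By (R1), at least one of $h_\alpha(y_v)$ and $h_\alpha(y_{\bar v})$ is $1$. By (R3), at most one of $h_\gamma(y_v)$ and $h_\gamma(y_{\bar v})$ is $1$, since $h_\gamma(t_ut_{\bar u})=0$ for all $u$. By monotonicity, $h_\gamma(y_\ell)$ is therefore the truth value of $\ell$ under the chosen functions.

By (R2), these truth values agree with $\gamma$ on universal literals. Applying $h_\gamma$ to (R4) shows that every clause has a true literal. So the functions form a solution.

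Finally, (R1) and (R3) give $y_{v_i}+y_{\bar v_i}=1$ and $y_{v_i}y_{\bar v_i}=0$. As there are no zero divisors, $y_{v_i}$ is $0$ or $1$, and it equals $b_i$. In all five semirings, the normal form of $\Omega(V_i)$ has norm $2^i$. The distance is again $b$, and Lemmas 7 and 8 give both hardness results. ∎
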